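# A Least Robust Sub-Gaussian Mean Estimator over ℝ, up to Constants: The Limits of Black-Box Outlier and Low-Moment Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, McKelvie, Song and Valiant (2025) showed that the Lee–Valiant estimator, built to attain the optimal sub-Gaussian constant $\sqrt2$, also handles outliers and infinite variance. We determine how far such results extend to *all* estimators that are sub-Gaussian at level $\delta$ with unknown variance, for $9\le\log\frac1\delta\le n/20$.

**(A)** We construct one randomized estimator, with constant arbitrarily close to $\sqrt2$ when $\delta$ and $\frac1n\log\frac1\delta$ are small, that is the worst of its class on every distribution. Its error stochastically dominates that of every sub-Gaussian estimator, up to constant factors and an additive $O(\delta)$ in probability.

**(B)** At constant confidence, every sub-Gaussian estimator damps $k\le\frac12\log\frac1\delta$ oblivious outliers by a factor $\delta^{1/(2k)}$, and this is tight.

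**(C)** Under a finite $z^{\text{th}}$ moment, $1<z<2$, and for small $\frac1n\log\frac1\delta$, we find the worst error of the class up to constants at every failure probability in $[2\delta,\frac14]$. The optimal rate is lost at $\delta^{z/2}$. We obtain the leading constant in asymptotic regimes on both sides of this threshold.

**(D)** When the trimmed tail is one-sided, the instance-dependent bound of Dang et al. (2023) holds for the whole class at failure probability $O(\delta^\gamma)$ for each $\gamma<\frac12$. Neither restriction can be removed.

## 1. Introduction

The mean of a real distribution with unknown finite variance can be estimated essentially as accurately as the mean of a Gaussian. Throughout, $n$ is the sample size, $\delta$ is the confidence parameter, and
$$L=\log\tfrac1\delta,\qquad t=L/n,\qquad \bar L=\lceil L\rceil .$$
**We always assume $9\le L\le n/20$.** In particular $\bar L\le n/11$.

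Call an estimator $\hat\mu$ **$C$-sub-Gaussian** if, on $n$ i.i.d. samples from any distribution with mean $\mu$ and finite variance $\sigma^2$,
$$\mathbb P\big(|\hat\mu-\mu|>C\sigma\sqrt t\,\big)\le\delta .$$
The estimator may depend on $n$ and $\delta$ and may use independent randomness. Beyond measurability, we assume nothing else about it.

**Fact 1.1** (Lee & Valiant, 2022). *There is a $(\sqrt2+o(1))$-sub-Gaussian estimator, where $o(1)\to0$ as $(t,\delta)\to(0,0)$.*

Lee et al. (2025) call this estimator "all-purpose". They prove that it tolerates $L/24$ arbitrary corruptions, and that under a finite $z^{\text{th}}$ moment it attains the optimal rate $t^{1-1/z}$ with probability $1-\delta$. Both proofs use the particular form of the estimator. Their Proposition 2.6 is different in kind: it derives an instance-dependent error bound for *any* estimator that is both sub-Gaussian and robust. This suggests improving all three results in the same way.

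*How much of an all-purpose guarantee follows from sub-Gaussianity alone, and does a nearly optimal constant help?*

We answer with a single example. It perturbs a good estimator by a small multiple of a lower confidence bound for $\sigma$.

> **Estimator 1.** Inputs: samples $x_1,\dots,x_n$; a number $\xi\in(0,1]$; a base estimator $\hat\mu_0$ whose error exceeds $C_0\sigma\sqrt t$ with probability at most $\delta/3$ on every finite-variance distribution.
>
> 1. For $r>0$, let
> $$\Lambda_r=\inf_{c\in\mathbb R}\ \max_{\ell\in\{1,\dots,\bar L\}}\ e^{-2\ell}\prod_{i=1}^n\Big(1+\frac{\ell\,(x_i-c)^2}{nr^2}\Big).$$
> 2. Draw $U$ uniformly from $[\delta,1]$, and let $\hat\sigma=\sup\{r>0:\delta\Lambda_r\ge U\}$, with $\sup\emptyset=0$.
> 3. Draw a uniform sign $\chi$, and output $\hat\mu^\star=\hat\mu_0+\chi\,\xi\,\hat\sigma\sqrt t$.

The function $\Lambda_r$ is nonincreasing in $r$ and tends to $e^{-2}$, so $\hat\sigma$ is finite. Applying Fact 1.1 at level $\delta/3$, we may take $C_0=\sqrt2+o(1)$.

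We show that $\hat\mu^\star$ is $(C_0+\xi)$-sub-Gaussian, and that no sub-Gaussian estimator is substantially worse on any distribution. Up to constants and an additive $O(\delta)$ in probability, an error bound for i.i.d. data therefore follows from sub-Gaussianity if and only if it holds for $\hat\mu^\star$. In this sense, a sub-Gaussian constant of $1.42$ implies no more robustness than a constant of $100$.

We then find the black-box form of each of the three results above, with matching examples. Our lower bounds concern the class of sub-Gaussian estimators. They do not contradict the stronger guarantees of particular members.

## 2. The Results at a Glance

### 2.1. A least robust estimator

**Theorem 2.1.** *Estimator 1 is $(C_0+\xi)$-sub-Gaussian. Let $\hat\mu$ be any $C$-sub-Gaussian estimator, and put $K=1+227(C+C_0)/\xi$. For i.i.d. samples from any distribution $D$ on $\mathbb R$, any $\nu\in\mathbb R$ and any $a>0$,*
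$$\mathbb P\big(|\hat\mu-\nu|>Ka\big)\ \le\ 8\,\mathbb P\big(|\hat\mu^\star-\nu|\ge a\big)+7\delta .$$

The distribution need not have a mean, and the target $\nu$ is arbitrary. For example, $D$ may be a Huber-contaminated distribution and $\nu$ the mean of its clean part. An additive term of order $\delta$ is necessary, because a sub-Gaussian estimator may behave arbitrarily with probability $\delta/2$.

The theorem rests on a result about testing. Up to constants, the nonparametric hypothesis "the variance is small" has a uniformly most powerful test, obtained by thresholding $\hat\sigma$.

**Theorem 2.2.** *Let $r>0$. Suppose $\varphi:\mathbb R^n\to[0,1]$ satisfies $\mathbb E_{P^n}\varphi\le\delta$ for every $P$ with variance at most $2r^2$. Then for every distribution $D$,*
$$\mathbb E_{D^n}\varphi\ \le\ 2\,\mathbb P_{D^n}\big(\hat\sigma\ge r/160\big)+5\delta .$$

### 2.2. Outlier robustness

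A sample with **$k$ oblivious outliers** consists of $n-k$ independent draws from $D$ and $k$ points fixed in advance, in uniformly random order.

**Theorem 2.3.** *Let $D$ have mean $\mu$ and variance $\sigma^2$, and let $1\le k\le L/2$.*

*(a) Suppose the $k$ oblivious outliers lie within $R$ of $\mu$, and $3^k\delta\le\delta'\le1$. With probability at least $1-\delta'$, every $C$-sub-Gaussian estimator satisfies*
$$|\hat\mu-\mu|\le C\sigma\sqrt t+\sqrt3\,(C+1)\,\frac{R\sqrt{kL}}{n}\Big(\frac{\delta}{\delta'}\Big)^{1/(2k)} .$$

*(b) Suppose they all equal $\mu+R$, where $R\ge4\sigma$. With probability at least $\frac13$,*
$$|\hat\mu^\star-\mu|\ge\frac{\xi}{12}\,\frac{R\sqrt{kL}}{n}\,\delta^{1/(2k)} .$$

The whole class thus keeps error $O(\sigma\sqrt t)$ with probability $\frac34$ exactly when $R=O\big(\sigma\sqrt{n/k}\,\delta^{-1/(2k)}\big)$.

### 2.3. Low moment performance

Write $M_z=\mathbb E|X-\mu|^z$. Let $\mathcal E$ be the infimum of all $a$ such that
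$$\mathbb P\big(|\hat\mu-\mu|>aM_z^{1/z}\big)\le\delta'$$
for every $C$-sub-Gaussian estimator and every distribution with $M_z<\infty$. Define $s>0$ and $\Phi$ by
$$\delta'=\delta^{z/2}(e^s-1)^{1-z/2},\qquad \Phi=\sqrt L\;n^{1/z-1}\,s^{1/2-1/z}. \tag{1}$$

**Theorem 2.4.** *Let $1<z<2$.*

*(a) If $2\delta\le\delta'\le\frac14$, $t\le(2-z)/4$ and $C\ge C_0+\xi$, then*
$$\frac{\xi}{224}\,\Phi\ \le\ \mathcal E\ \le\ \Big(4C+\frac3{\sqrt{2-z}}\Big)\Phi .$$
*Estimator 1 witnesses the lower bound for all $z$ and $\delta'$ at once.*

*(b) Fix $z$ and $C>\sqrt2$. Suppose that $\delta$, $t$, $\delta/\delta'$ and $s/L$ tend to $0$, and that $s\to0$ or $s\to\infty$. Then $\mathcal E=(C+o(1))\,\Phi$.*

Taking $\delta'=\delta^\gamma$ with $\gamma$ fixed and $\delta,t\to0$ gives the following picture.

| Exponent | Worst error $\mathcal E$ |
|---|---|
| $0<\gamma<z/2$ | $\Theta(t^{1-1/z})$ |
| $\gamma=z/2$ | $\Theta(t^{1-1/z}L^{1/z-1/2})$ |
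| $z/2<\gamma<1$ | $(C+o(1))\sqrt L\,n^{1/z-1}\,\delta^{1/2-\gamma/z}$ |

The rate in Theorem 2.4 of Lee et al. thus extends to the whole class when $\gamma<z/2$. For larger $\gamma$ it fails by a power of $1/\delta$.

### 2.4. Instance-dependent error

Discard from $D$ the mass $0.45t$ that is farthest from $\mu$, splitting atoms if needed. Let $\mu_*$ and $\sigma_*$ be the mean and standard deviation of the normalized remainder. The error function behind neighborhood optimality (Dang et al., 2023), as normalized by Lee et al., is
$$\epsilon_{n,\delta}(D)=|\mu-\mu_*|+\sigma_*\sqrt t .$$
Call $D$ **one-sided** if the discarded mass lies entirely in $[\mu_*,\infty)$ or entirely in $(-\infty,\mu_*]$. The next theorem says how far the robustness hypothesis can be removed from Proposition 2.6 of Lee et al.

**Theorem 2.5.** *(a) Let $D$ be one-sided with finite mean, and let $0<\gamma<\frac12$. With probability at least $1-2\delta^\gamma$, every $C$-sub-Gaussian estimator has error at most $2(C+1)(1-2\gamma)^{-1/2}\epsilon_{n,\delta}(D)$.*

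*(b) For each $0<\delta'\le\frac14$, there is a one-sided $D$ on which, with probability greater than $\delta'$, Estimator 1 has error at least $\frac{\xi\sqrt{L\delta}}{96\,\delta'}\,\epsilon_{n,\delta}(D)>0$.*

*(c) There is a symmetric $D$ with $\epsilon_{n,\delta}(D)=0$ on which Estimator 1 has nonzero error with probability greater than $\frac14$.*

## 3. Related Work

**Sub-Gaussian and low-moment estimation.** Catoni (2012), Devroye et al. (2016) and Lee & Valiant (2022) established the sharp finite-variance theory. Low-moment bounds are known for median-of-means (Bubeck et al., 2013), the trimmed mean (Oliveira et al., 2025) and the Lee–Valiant estimator (Lee et al., 2025). Cherapanamjeri et al. (2022) and Tajdini et al. (2026) treat vectors and regression, and van Parys & Zwart (2026) derive optimal estimators by convex analysis. These works study a given estimator or the best one, whereas we study the worst one that meets a specification. The sparse distributions in our examples are of the type used by Devroye et al.

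**Black-box implications.** Besides Proposition 2.6 of Lee et al., the closest work is that of Cherapanamjeri & Lee (2024). They prove that adversarial robustness implies high-probability bounds. They also rule out a simple converse at a constant contamination rate, by adding to a good estimator a signed multiple of a spread statistic with exponentially downweighted extremes. We take the idea of a signed perturbation from them. What we add is a statistic that is provably extremal, on every distribution and against every competing estimator, together with matching bounds.

**Testing and change of measure.** Products like those in $\Lambda_r$ are standard in Catoni's method and in testing by betting (Waudby-Smith & Ramdas, 2024). The threshold $U$ comes from the randomized Markov inequality of Ramdas & Manole (2023). Hoeffding (1965) and Kitamura (2001) proved universal optimality of likelihood-type tests in terms of asymptotic error exponents. Theorem 2.2 is a finite-sample relative: it loses constant factors, but it is uniform over all alternatives. The Hölder step in Section 6 is the usual change of measure for Rényi divergence (see Mironov, 2017).

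## 4. A Least Robust Estimator

We begin with three properties of Estimator 1.

**Lemma 4.1.** *(a) For i.i.d. samples with variance $\sigma^2$, we have $\mathbb P(\hat\sigma>\sigma)\le\delta/(e-1)$.*

*(b) For any $\nu$, with probability at least $\frac12$ over $\chi$ alone, $|\hat\mu^\star-\nu|=|\hat\mu_0-\nu|+\xi\hat\sigma\sqrt t$.*

*(c) Suppose the sample contains $k$ disjoint pairs, $1\le k\le\bar L$, and the two points of each pair are at least $d$ apart. For any $\nu$, with probability at least $\frac12$ over $\chi$,*
$$|\hat\mu^\star-\nu|\ge\frac{\xi d\sqrt{kL}}{6n}\,\delta^{1/(2k)} .$$

*Proof.* (a) Let $r>\sigma$. Choosing $c=\mu$ gives
$$\mathbb E\Lambda_r\le\sum_{\ell\ge1}e^{-2\ell}(1+\ell/n)^n\le\frac1{e-1}.$$
The event $\hat\sigma>r$ forces $U\le\delta\Lambda_r$. Since $\mathbb P(U\le x)\le x$, it has probability at most $\delta/(e-1)$. Now let $r\downarrow\sigma$.

(b) This holds whenever $\chi(\hat\mu_0-\nu)\ge0$.

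(c) Assume $d>0$, and put $r=\frac d6\sqrt{k/n}\,\delta^{1/(2k)}$. For any $c$, one point of each pair is at least $d/2$ from $c$. Taking $\ell=k$ gives $\delta\Lambda_r\ge(9/e^2)^k\ge1$. Hence $\hat\sigma\ge r$, and (b) finishes the proof. ∎

The main tool for upper bounds compares a sample containing planted points with an i.i.d. sample. Write $\Delta_y$ for the point mass at $y$.

**Lemma 4.2.** *Let $k\le n/11$. Let $Q_y$ be the law of $n-k$ independent draws from $Q$ together with fixed points $y_1,\dots,y_k$, in uniformly random order. For $w_1,\dots,w_k\in(0,1]$, put*
$$P=\Big(1-\sum_j\frac{w_j}n\Big)Q+\sum_j\frac{w_j}n\,\Delta_{y_j}.$$
*Then $Q_y\le\big(\prod_j3/w_j\big)P^n$ as measures.*

*Proof.* Label each draw from $P$ by its mixture component. Conditional on each of the $k$ point masses being used exactly once, the sample has law $Q_y$. This event has probability at least
$$\frac{n(n-1)\cdots(n-k+1)}{n^k}\Big(1-\frac kn\Big)^{n-k}\prod_jw_j\ \ge\ \Big(\frac{1-k/n}{e}\Big)^k\prod_jw_j\ \ge\ \prod_j\frac{w_j}3 .\qquad∎$$

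To prove Theorem 2.2, we split $D$ into a bulk with second moment $r^2$ and a tail, and condition on the tail points that were drawn. Lemma 4.2 then supplies a low-variance distribution tailored to those points. No valid test can reject with probability more than $\delta$ times the cost of that comparison. We show that the product defining $\Lambda_{r/160}$ typically pays this cost. Appendix A gives the full proof.

*Proof of Theorem 2.1.* The first claim follows from Lemma 4.1(a), since $\frac13+\frac1{e-1}<1$.

For the second, put $r=160a/(\xi\sqrt t)$ and
$$F=\big\{|\hat\mu-\hat\mu_0|>(C+C_0)\,r\sqrt{2t}\,\big\}.$$
If the variance is at most $2r^2$, then $F$ requires one of the two estimators to violate its guarantee, so $\mathbb P(F)\le\frac43\delta$. Theorem 2.2 therefore applies to $\varphi=\frac34\mathbb P(F\mid\text{sample})$. Under $D$ it gives
$$\mathbb P(F)\le\tfrac83\,\mathbb P\big(\xi\hat\sigma\sqrt t\ge a\big)+7\delta .$$
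Since $160\sqrt2<227$, the event $|\hat\mu-\nu|>Ka$ implies $F$ or $|\hat\mu_0-\nu|\ge a$. Thus
$$\mathbb P\big(|\hat\mu-\nu|>Ka\big)\le\tfrac{11}3\,\mathbb P\big(|\hat\mu_0-\nu|+\xi\hat\sigma\sqrt t\ge a\big)+7\delta .$$
By Lemma 4.1(b), the last probability is at most $2\,\mathbb P(|\hat\mu^\star-\nu|\ge a)$. ∎

## 5. Outlier Robustness

A sub-Gaussian estimator must allow for the possibility that the outliers are an unlucky draw from a distribution that gives them very little mass. That distribution has small variance, which limits how far the estimate can move.

*Proof of Theorem 2.3.* (a) Apply Lemma 4.2 with $Q=D$ and every $w_j$ equal to $w=3(\delta/\delta')^{1/k}\le1$. Put $p=kw/n\le t$. The resulting $P$ satisfies
$$\sigma_P^2\le\sigma^2+pR^2,\qquad|\mu_P-\mu|\le pR\le R\sqrt{tp}.$$
On the contaminated sample, the bound $|\hat\mu-\mu_P|\le C\sigma_P\sqrt t$ fails with probability at most $(3/w)^k\delta=\delta'$. When it holds,
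$$|\hat\mu-\mu|\le C\sigma\sqrt t+(C+1)R\sqrt{tp},$$
which is the claim.

(b) By Chebyshev's inequality, the expected number of clean points farther than $R/2$ from $\mu$ is at most $n/4$. By Markov's inequality, at least $k$ clean points lie within $R/2$ of $\mu$, except with probability $\frac{n/4}{n-2k}\le\frac13$. Pair these points with the outliers and apply Lemma 4.1(c) with $d=R/2$. ∎

## 6. Infinite Variance Distributions

Theorem 2.1 shows that Estimator 1 is the right example up to constants. To keep the leading constant in the upper bound, we use a direct change of measure. It thins the tail just enough to make the variance finite.

**Proposition 6.1.** *Let $\hat\mu$ be $C$-sub-Gaussian, let $X\sim D$ have mean $\mu$, and let $1\le z<2$. For an event $T$ on the probability space of $X$, suppose that*
$$V^2=\mathbb E[(X-\mu)^2;T^c]\quad\text{and}\quad M^z=\mathbb E[|X-\mu|^z;T]$$
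*are finite. For any $0<s<n$, with probability at least $1-\delta-\delta^{z/2}(e^s-1)^{1-z/2}$,*
$$|\hat\mu-\mu|\le\frac{C\sqrt t\,\big(V+M(n/s)^{1/z-1/2}\big)+M(s/n)^{1-1/z}}{1-s/n}.$$

*Proof.* Translate so that $\mu=0$. The case $M=0$ is immediate, so assume $M>0$. Regard each sample point as carrying the label $\mathbf 1_T$, which the estimator ignores.

Put $\rho=M(n/s)^{1/z}$ and $B=T\cap\{|X|>\rho\}$. Let $v=|X|/\rho$ on $B$ and $v=1$ elsewhere. Then
$$\mathbb P(B)\le\mathbb E[v^z;B]\le s/n .$$
Define $P$ by $dP=v^{z-2}\,dD/Z$, where $Z=\mathbb Ev^{z-2}\in[1-s/n,1]$. On $T$ we have $v^{z-2}X^2\le\rho^{2-z}|X|^z$. This bound and Hölder's inequality give
$$\sigma_P^2\le\frac{V^2+M^2(n/s)^{2/z-1}}Z,\qquad|\mu_P|\le\frac{\mathbb E[|X|;B]}Z\le\frac{M(s/n)^{1-1/z}}Z .$$
It remains to bound the probability, under $D$, of $F=\{|\hat\mu-\mu_P|>C\sigma_P\sqrt t\}$. Under $P$ it is at most $\delta$.

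The likelihood ratio $W=dD^n/dP^n$ is at most $\prod_iv_i^{2-z}$. Let $G$ be the event that some sample point lies in $B$. Outside $G$ we have $W\le1$, so $\mathbb P_D(F\setminus G)\le\delta$. By Hölder's inequality,
$$\mathbb P_D(F\cap G)\le\delta^{z/2}\,\mathbb E_P\big[W^{2/(2-z)};G\big]^{1-z/2}.$$
Finally,
$$\mathbb E_P\big[W^{2/(2-z)};G\big]\le\mathbb E_D\Big[\prod_iv_i^z;G\Big]=\big(\mathbb P(B^c)+\mathbb E[v^z;B]\big)^n-\mathbb P(B^c)^n\le e^s-1 .\qquad∎$$

The matching examples are sparse.

**Lemma 6.2.** *Let $1\le k\le\bar L$, $0<\delta'\le\frac14$ and $p=4k(4\delta')^{1/k}/n$. Suppose $\mathbb P(|X|=1)=p$ and $\mathbb P(X=0)=1-p$. With probability greater than $\delta'$,*
$$|\hat\mu^\star-\mu|\ge\frac{\xi\sqrt{kL}}{6n}\,\delta^{1/(2k)} .$$

*Proof.* Generate the nonzero positions in two rounds. First mark each position with probability $4k/n$, and then keep each mark with probability $(4\delta')^{1/k}$.

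By Chebyshev's inequality, the number of marks lies between $k$ and $7k$ with probability at least $\frac59$. The first $k$ marks are then all kept with probability $4\delta'$. In that case there are at least $k$ nonzero points and at least $n-7k\ge k$ zeros. Lemma 4.1(c) gives the bound with overall probability at least $\frac{10}9\delta'$. ∎

*Proof of Theorem 2.4(a).* For the upper bound, let $s_0\le s$ solve the first equation of (1) with $\delta'-\delta$ in place of $\delta'$. Concavity of $\log(1+x)$ gives
$$s_0\ge(1-\delta/\delta')^{2/(2-z)}s .$$
Also $s\le\log(1+\delta^{-z/(2-z)})\le2L/(2-z)\le n/2$. Apply Proposition 6.1 with parameter $s_0$ and with $T$ the whole space. It yields
$$\mathcal E\le\frac{C(1-\delta/\delta')^{-1/z}+\sqrt{s/L}}{1-s/n}\;\Phi, \tag{2}$$
which implies the stated bound.

For the lower bound, use the symmetric distribution in Lemma 6.2, for which $M_z=p$. Dividing the error by $p^{1/z}$ gives
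$$\mathcal E\ge\frac\xi{96}\sqrt L\,n^{1/z-1}k^{1/2-1/z}q^{1/k},\qquad q=\delta^{1/2}(\delta')^{-1/z}=(e^s-1)^{1/2-1/z}.$$
Take $k=\min(\lceil s\rceil,\bar L)$.

- If $s\le1$, then $k=1$ and $e^s-1\le2s$.
- If $s>1$, then $k\le2s$. Moreover $q\ge\max(e^{-s/2},e^{-L/2})\ge e^{-k/2}$.

In both cases $k^{1/2-1/z}q^{1/k}\ge s^{1/2-1/z}/\sqrt{2e}$. Since $96\sqrt{2e}<224$, the claim follows. ∎

Inequality (2) also proves the upper bound in Theorem 2.4(b). The matching lower bound needs an estimator that spends nearly all of its error allowance, and is proved in Appendix B.

## 7. Instance-Dependent Error

The function $\epsilon_{n,\delta}$ charges for the *signed* mean of the discarded tail. Proposition 6.1 with $z=1$ charges for its *absolute* mean. The two are comparable when the tail is one-sided.

*Proof of Theorem 2.5.* (a) Let $T$ be the event of being discarded. Since $\mathbb E[X-\mu_*;T^c]=0$, one-sidedness gives $\mathbb E[|X-\mu_*|;T]=|\mu-\mu_*|$. With $z=1$ we therefore have
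$$M\le(1+0.45t)|\mu-\mu_*|,\qquad V\le\sigma_*+|\mu-\mu_*| .$$
Take $s=(1-2\gamma)L$ in Proposition 6.1. The failure probability is at most $\delta+\delta^\gamma\le2\delta^\gamma$. Since $t\le\frac1{20}$, the error is at most
$$\tfrac{20}{19}\Big(C\sqrt t\,V+\big(C(1-2\gamma)^{-1/2}+1\big)M\Big)\le2(C+1)(1-2\gamma)^{-1/2}\epsilon_{n,\delta}(D).$$

(b) Let $D$ be Bernoulli with parameter $p=16\delta'/n$. Since $p\le4/n\le0.45t$, trimming leaves only the atom at $0$. So $D$ is one-sided and $\epsilon_{n,\delta}(D)=p$. Apply Lemma 6.2 with $k=1$.

(c) Put mass $2/n$ at each of $\pm1$ and the rest at $0$. Then $\mu=\mu_*=\sigma_*=0$. Apply Lemma 6.2 with $k=1$ and $\delta'=\frac14$. ∎

## A. Remaining Proofs of Section 4

We first show that minimizing over the center $c$ costs only a constant factor in scale.

**Lemma A.1.** *Suppose at least $n/4$ of the $x_i$ are nonnegative and at least $n/4$ are nonpositive. For every $c\in\mathbb R$ and $\alpha>0$,*
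$$\prod_i\big(1+64\alpha(x_i-c)^2\big)\ge\min\Big\{\prod_i(1+\alpha x_i^2),\ 2^n\Big\}.$$

*Proof.* Put $\beta=2\alpha c^2$. At least $n/4$ indices satisfy $|x_i-c|\ge|c|$. If $\beta>1$, these alone contribute at least $33^{n/4}\ge2^n$.

Suppose $\beta\le1$. Convexity gives $(1+\beta)^5\le1+31\beta$, so at each of these indices
$$\frac{1+64\alpha(x_i-c)^2}{1+2\alpha(x_i-c)^2}\ge\frac{1+32\beta}{1+\beta}\ge(1+\beta)^4 .$$
At the other indices the ratio is at least $1$. The left side of the lemma is therefore at least
$$\prod_i(1+\beta)\big(1+2\alpha(x_i-c)^2\big)\ge\prod_i(1+\alpha x_i^2),$$
where we used $x_i^2\le2(x_i-c)^2+2c^2$. ∎

*Proof of Theorem 2.2.* Both $\hat\sigma$ and the hypothesis on $\varphi$ are invariant under translation. So assume that the smallest median of $D$ is $0$. This point lies in the support of $D$. If $\mathbb EX^2\le r^2$, then $\mathbb E\varphi\le\delta$ and we are done.

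Otherwise, retain a given amount of the mass of $D$ closest to $0$, splitting atoms if needed. The normalized second moment of the retained part is continuous in the amount retained, and runs from $0$ to $\mathbb EX^2\in(r^2,\infty]$. Hence, for some $b\ge r$, we can write $D$ as a mixture of two distributions:

- a *bulk* $Q$ on $[-b,b]$, with $\mathbb E_QX^2=r^2$;
- a *tail* on $\{|x|\ge b\}$.

Label each sample point by its component, and put
$$u_i=\frac{X_i^2}{nr^2},\qquad m=\frac{nr^2}{b^2}\le n,\qquad\Lambda^\circ=\max_{1\le\ell\le\bar L}e^{-2\ell}\prod_{i=1}^n(1+400\,\ell u_i).$$
Tail points have $u_i\ge1/m$. Bulk points have $u_i\le1/m$, with mean $1/n$.

Condition on the number $k$ of tail points and on their multiset of values $y$. The sample then has the law $Q_y$ of Lemma 4.2. Define
$$J=\begin{cases}\prod_{j\in\text{tail}}\max(1,ku_j),&k\le\bar L,\\ 1,&k>\bar L,\end{cases}\qquad\ell=\min(k,\bar L),\qquad g=\min(1,\delta\,3^\ell J).$$

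**Step 1: the conditional expectation of $\varphi$ is at most $g$.**

If $k>\bar L$, then $g=1$ and there is nothing to prove. Otherwise apply Lemma 4.2 with $w_j=1/\max(1,ku_j)$. The resulting distribution satisfies
$$\mathbb E_PX^2\le r^2+r^2\sum_{j\in\text{tail}}w_ju_j\le2r^2 .$$
Hence $\mathbb E_{P^n}\varphi\le\delta$, and so $\mathbb E_{Q_y}\varphi\le\delta\,3^kJ$.

**Step 2: if $k\ge1$, then $\delta\Lambda^\circ\ge g$ with conditional probability at least $\frac12$.**

Since $25/e^2>3$, it suffices to show that, with this probability,
$$\prod_{i=1}^n(1+400\,\ell u_i)\ge25^\ell J. \tag{3}$$

*Case $m\le16k$.* Every tail point has $ku_j\ge\frac1{16}$. If $k\le\bar L$, each tail factor is at least $400ku_j\ge25\max(1,ku_j)$, which gives (3). If $k>\bar L$, Bernoulli's inequality shows that the tail factors multiply to at least $(1+25\ell/k)^k\ge26^\ell$, which again gives (3).

*Case $m>16k$.* The tail factors multiply to at least $J$, and we show that the bulk supplies the rest. Here $k<n/16$ and $m>16$. The sum of the bulk values $u_i$ therefore has mean at least $\frac{15}{16}$ and variance at most $1/m<\frac1{16}$. By Chebyshev's inequality, it is at least $\frac1{16}$ with probability greater than $\frac12$.

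Each bulk point has $16\ell u_i\le1$, and $1+25x\ge26^x$ on $[0,1]$. On the event above, it follows that
$$\prod_{i\in\text{bulk}}(1+400\,\ell u_i)\ge26^{\,16\ell\sum_{\text{bulk}}u_i}\ge26^\ell .$$
This proves (3).

When $k=0$ we have $g=\delta$. Averaging Steps 1 and 2 over the tail points gives
$$\mathbb E\varphi\le\delta+2\,\mathbb E\min(1,\delta\Lambda^\circ). \tag{4}$$

**Step 3: from $\Lambda^\circ$ to $\hat\sigma$.**

Since $0$ is a median, Hoeffding's inequality shows that the hypothesis of Lemma A.1 fails with probability at most $2e^{-n/8}\le\delta$. When it holds, apply the lemma with $\alpha=400\ell/(nr^2)$, for the index $\ell$ that attains $\Lambda^\circ$. As $64\cdot400=160^2$ and $n\ge20L$, we get
$$\Lambda_{r/160}\ge\min\big(\Lambda^\circ,\,2^ne^{-2\bar L}\big)\ge\min(\Lambda^\circ,1/\delta).$$

Finally, $U\le\delta\Lambda_{r/160}$ implies $\hat\sigma\ge r/160$, and $\mathbb P(U\le x)\ge\min(1,x)-\delta$. Therefore
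$$\mathbb E\min(1,\delta\Lambda^\circ)\le\mathbb P(\hat\sigma\ge r/160)+2\delta .$$
Substituting this into (4) proves the theorem. ∎

## B. Remaining Proofs of Section 6

*Proof of the lower bound in Theorem 2.4(b).* Fix $\zeta\in(0,\frac1{10})$. All estimates below hold sufficiently far along the sequence of parameters. Put $k=\lceil s\rceil=o(L)$ and
$$a=(k!\,\delta)^{1/k},\qquad b=(k!\,\delta')^{1/k},\qquad s_1=\big(k!\,(e^s-1)\big)^{1/k}.$$
By (1), $b=a^{z/2}s_1^{1-z/2}$. We also have $s_1/s\to1$. This is immediate when $s\to0$, and follows from Stirling's formula when $s\to\infty$.

Let $A$ be the set of samples with exactly $k$ ones and $n-k$ zeros. Put $C_1=(1-\zeta)C$, so that $C_1^2>1.6$. Define an estimator that outputs
$$y=C_1\sqrt{(1-\zeta)\,ta/n}$$
on $A$, and runs the Lee–Valiant estimator at level $\zeta\delta$ elsewhere.

**The estimator is $C$-sub-Gaussian.** Let $P$ have mean $\mu$ and variance $\sigma^2$. By Fact 1.1, the Lee–Valiant error exceeds $C\sigma\sqrt t$ with probability at most $\zeta\delta$. So it suffices to prove that $|y-\mu|\le C\sigma\sqrt t$ whenever $P^n(A)>(1-\zeta)\delta$.

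Write $p_1=P(\{1\})$ and $p_2=1-P(\{0,1\})$. The assumption on $P^n(A)$ gives
$$(1-\zeta)\delta<\frac{(np_1)^k}{k!}\,e^{-(n-k)(p_1+p_2)}. \tag{5}$$
Because $(np_1)^k/k!\le10^ke^{np_1/10}$ and $k=o(L)$, this forces $p_1+p_2\le1.5t$. Taking $k^{\text{th}}$ roots in (5) also gives
$$(1-\zeta)a/n\le p_1e^{-(n-k)p_2/k}.$$

Let $v=\mathbb E_PX^2=p_1+v_2$, where $v_2=\mathbb E_P[X^2;X\notin\{0,1\}]$. By Cauchy–Schwarz, $\mu^2\le1.5tv$. Hence
$$\sigma^2\ge(1-1.5t)v,\qquad\mu-y\le C_1\sqrt{tv}.$$
In the other direction, $\mu\ge-\sqrt{p_2v_2}$. A second use of Cauchy–Schwarz gives
$$y-\mu\le\sqrt{v\,\psi(p_2)},\qquad\text{where }\psi(x)=C_1^2\,t\,e^{-(n-k)x/k}+x .$$
The function $\psi$ is convex, with $\psi(0)=C_1^2t$ and $\psi(1.5t)=(1.5+o(1))t$. Thus $\psi(p_2)\le C_1^2t$, and
$$|y-\mu|\le C_1\sqrt{tv}\le C\sigma\sqrt t .$$

**The estimator has large error on a Bernoulli distribution.** Let $D$ be Bernoulli with parameter $p=(1+\zeta)b/n$. By (1), $\delta'\le\delta^{1/2}e^s$. Therefore $b/k\le(\delta')^{1/k}\le e\,\delta^{1/(2k)}\to0$, and
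$$D^n(A)\ge\delta'\Big[(1+\zeta)(1-k/n)\,e^{-2np/k}\Big]^k>\delta' .$$

On $A$ the error is $|y-p|$. Since $a\le b$, we have $a\le s_1$. This gives $b\le\sqrt{as_1}=o(\sqrt{aL})$, and hence $p=o(y)$. Also $M_z=(1+o(1))p$, because $z>1$. Using $\sqrt a\,b^{-1/z}=s_1^{1/2-1/z}$, we conclude that
$$\mathcal E\ge\frac{y-p}{M_z^{1/z}}\ge(1-o(1))\,\frac{(1-\zeta)^{3/2}}{1+\zeta}\,C\sqrt L\,n^{1/z-1}s_1^{1/2-1/z}.$$
Since $s_1/s\to1$ and $\zeta$ is arbitrary, $\liminf\mathcal E/\Phi\ge C$. ∎
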